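# The Price of Selecting a Privacy Level: Tight Bounds for Accuracy-First ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

In accuracy-first learning, an analyst has private learners at $T$ privacy levels and wants to pay only for the lowest level that is accurate on her data. Ligett, Neel, Roth, Waggoner and Wu showed that for learners built on the Laplace mechanism, the ex-post privacy loss need only be that level plus the cost of an accuracy test. For arbitrary learners, the best known method pays twice that level.

We determine the optimal factor in the limit where the learners' failure probability $\gamma$ tends to zero. If the selection may also fail with probability $\gamma$, the factor is exactly $2^{1-1/T}$. If it may fail with probability $\gamma^\rho$, where $0<\rho<1$, the worst factor over all $T$ is exactly $1+\rho$. The lower bounds hold for least-squares regression against every ex-post private algorithm, even when the permitted error and testing cost are inflated by a power of $1/\gamma$.

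## 1 Introduction and Related Work

Suppose an analyst has a differentially private learner at each of the levels $\varepsilon_1<\dots<\varepsilon_T$. On her dataset $D$, the learners meet her accuracy goal with probability $1-\gamma$ from some level $\varepsilon^*(D)$ upward. She would like to pay only $\varepsilon^*(D)$, but this number depends on the private data. Ligett et al. [1] posed this problem for empirical risk minimization (ERM) and introduced *ex-post* privacy to analyze it. Using the correlated noise of Koufogiannis et al. [2], they pay only for the level at which their search stops and for an accuracy test. Their method needs learners that post-process the Laplace mechanism, and related methods cover other additive noise [3, 4].

For arbitrary learners, Ligett et al. give a doubling method that loses a factor of 4. Ghazi et al. [5] improved this to essentially 2: their algorithm returns an output of learner $t$ with ex-post loss $2\varepsilon_t+\varepsilon'$, for any $\varepsilon'>0$. Liu and Talwar [6] showed that a factor of 2 is needed to choose among many unrelated candidates that share one privacy level. Their bound does not apply here, because accuracy is monotone in the level: if all levels were equal, the analyst could run the last learner. This leaves open whether the factor 1 of [1] can be had for all learners.

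We show that it cannot, and we find the best factor as $\gamma\to0$. It depends on the probability $\beta$ with which the selection may be inaccurate or overspend.

- For $\beta=\gamma$, the optimal factor is $2^{1-1/T}$. Two levels cost $\sqrt2$ and three cost about $1.59$. The factor 2 can thus be improved for every fixed $T$, but not for all $T$ at once.
- For $\beta=\gamma^\rho$, the optimal factor lies between $(1+\rho)2^{-1/T}$ and $1+\rho$. For fixed $\beta$, a factor of $1+o(1)$ is achievable for every family of learners.

The lower bound is our main contribution. Its datasets encode a lamplighter on a tree, using an $\ell_1$ embedding of the kind found in Cornulier et al. [7]. The lamplighter's depth determines the privacy level required. A packing argument in the spirit of [8] shows that economizing on an easy dataset rules out an interval of ex-post losses on a hard one, much as in constrained risk inequalities for adaptive estimation [9]. We shape the tree so that these intervals leave no gap.

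The upper bounds accept a learner only if *all* of a random number of its runs pass the test. This is a variation on private tests of success probabilities [6, 10, 11]. The shared random scale and its coupling come from [10, 5], and negative binomial repetition counts appear in [12]. The new point is that a hypothesis can be released together with the verdict at almost no cost beyond its own level.

## 2 Privacy Background and Tools

### 2.1 Ex-Post Privacy and Level Selection

Datasets have $n$ records, and *neighbors* differ in one record.

**Definition 2.1 (Ex-post privacy [1]).** An algorithm $\mathcal A$ is *$\mathcal E$-ex-post private* if, for all neighbors $D,D'$, the law of $\mathcal A(D)$ has density at most $e^{\mathcal E(o)}$ at each outcome $o$ with respect to the law of $\mathcal A(D')$. We call $\mathcal E(o)$ the *loss* of $o$.

The case $\mathcal E\equiv\varepsilon$ is $\varepsilon$-differential privacy, or $\varepsilon$-DP [13]. If $\mathcal E\le b$ on an event $O$, and $D,D'$ differ in $k$ records, then
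$$\Pr[\mathcal A(D)\in O]\le e^{bk}\Pr[\mathcal A(D')\in O].\tag{1}$$

Let $R(\theta,D)$ be the excess empirical risk of a hypothesis $\theta$. We assume it changes by at most $\Delta$ between neighbors. Fix an accuracy goal $\alpha$ and a failure probability $\gamma$, and write $\Lambda=\ln(1/\gamma)$.

**Definition 2.2 (Ladder).** A *ladder* is a list of learners $M_1,\dots,M_T$, where $M_t$ is $\varepsilon_t$-DP and $0<\varepsilon_1<\dots<\varepsilon_T\le1$. The benchmark $\varepsilon^*(D)$ is the least $\varepsilon_t$ such that
$$\Pr[R(M_s(D),D)\le\alpha/2]\ge1-\gamma\quad\text{for all }s\ge t.$$
If there is no such level, $\varepsilon^*(D)=\infty$.

**Definition 2.3 (Selector).** A *$(C,\varphi,\beta)$-selector* for a ladder is an $\mathcal E$-ex-post private algorithm with the following guarantee. Whenever $\varepsilon^*(D)<\infty$, with probability at least $1-\beta$ its outcome $o$ contains a hypothesis $\theta$ and satisfies
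$$R(\theta,D)\le\alpha\qquad\text{and}\qquad\mathcal E(o)\le C\varepsilon^*(D)+\varphi.$$

A selector need not call the learners at all. The *fee* $\varphi$ pays for testing accuracy. In [1] it is of order $(\Delta/\alpha)\ln(T/\gamma)$.

### 2.2 Differential Privacy Tools

Call a positive function of the dataset *$b$-stable* if its logarithm changes by at most $b$ between neighbors. Sums and minima of $b$-stable functions are $b$-stable. Under products and quotients, the stability parameters add.

**Tested runs.** Given $\zeta\le\gamma$, put $\tau=(4\Delta/\alpha)\ln(1/\zeta)$ and $\tilde\varepsilon_t=\varepsilon_t+\tau$. A *tested run* of $M_t$ draws $\theta\sim M_t(D)$. It returns $\theta$ if $R(\theta,D)+\mathrm{Lap}(\Delta/\tau)\le3\alpha/4$, and fails otherwise. Let $p_t(D)\in(0,1)$ be its failure probability. Composition and the Laplace tail bound give three facts:

- The run is $\tilde\varepsilon_t$-DP, so $p_t$ is $\tilde\varepsilon_t$-stable.
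- If $\varepsilon_t\ge\varepsilon^*(D)$, then $p_t(D)\le2\gamma$.
- The run returns a hypothesis with $R>\alpha$ with probability at most $\zeta$.

### 2.3 Stopping When All Runs Pass

A *stage* $S_t$ is a procedure that either returns an outcome or fails. Let $f_t(D)>0$ be its failure probability.

> **Algorithm 1: AllPass**
>
> **Input:** dataset $D$, stages $S_1,\dots,S_k$, parameters $\kappa,\eta\in(0,1)$ and $B\ge1$.
>
> 1. Draw $V\ge B$ with $\Pr[V>v]=(B/v)^\kappa$.
> 2. For $t=1,\dots,k$:
>    - Draw $Z_t\sim\mathrm{Gamma}(\eta,1)$ and $K_t\sim\mathrm{Poisson}(VZ_t)$.
>    - Run $S_t(D)$ independently $K_t+1$ times.
>    - If no run fails, output $t$ and the outcome of the first run, and halt.
> 3. Output $\perp$, which is assigned loss $\infty$.

**Lemma 2.4.** *Suppose $f_t$ is $b_t$-stable, where $b_1\le\dots\le b_k$, and each outcome $o$ returned by $S_t$ has loss at most $\mathcal E_t(o)$. Then:*

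*(a) The output $(t,o)$ of AllPass has loss at most*
$$\mathcal E_t(o)+(\kappa+2\eta)b_t+\frac{\sum_{s<t}b_s}{(1+B)^\eta-1}.$$

*(b) The probability of an output $(t,o)$ with $o\in O$ is at most $\Pr[S_t(D)\in O]$.*

*(c) The probability of continuing past round $t$ is at most $2(Bf_t(D))^\kappa/(1-\kappa)$.*

The proof is in Appendix A.1.

## 3 Selecting a Level for Arbitrary Learners

### 3.1 Selection with Reduced Confidence

Applying AllPass directly to tested runs gives our first bound.

**Theorem 3.1.** *Fix $\rho\in(0,1)$ and $C>1+\rho$. For all sufficiently small $\gamma$, every ladder of any length $T$ has a $(C,\varphi,\gamma^\rho)$-selector with $\varphi=4C(\Delta/\alpha)\ln(T/\gamma)$. The selector uses the learners only as black boxes.*

*Proof.* Choose $\eta>0$ so that $\kappa=\rho+\eta<1$ and $(1+\rho+4\eta)(1+\eta)\le C$. Define $B$ by $(1+B)^\eta=1+2/\eta^2$, and take $\zeta=\gamma/T$.

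In each interval $((1+\eta)^i,(1+\eta)^{i+1}]$, $i\in\mathbb Z$, keep only the largest $\tilde\varepsilon_t$. The kept values below a kept $\tilde\varepsilon_t$ then sum to at most $2\tilde\varepsilon_t/\eta$. Run AllPass on the tested runs of the kept learners. By Lemma 2.4(a), an output from learner $t$ has loss at most $(1+\kappa+3\eta)\tilde\varepsilon_t$.

Let $t$ be the first kept index with $\varepsilon_t\ge\varepsilon^*(D)$. Then $\tilde\varepsilon_t\le(1+\eta)(\varepsilon^*(D)+\tau)$, so halting by learner $t$ costs at most $C\varepsilon^*(D)+C\tau$. By parts (b) and (c), the probability of continuing further or returning an inaccurate hypothesis is at most $2(2B\gamma)^\kappa/(1-\kappa)+\gamma$. This is below $\gamma^\rho$ for small $\gamma$. ∎

**Remark 3.2.** Taking $\kappa=\eta=3\ln\Lambda/\Lambda$ in this proof gives factor $1+O(\ln\Lambda/\Lambda)$ and failure probability $O(1/\Lambda)$.

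### 3.2 Selection with Full Confidence

When $\beta=\gamma$, we also exploit the spacing of the levels.

**Theorem 3.3.** *Fix $T$ and $C>2^{1-1/T}$. For all sufficiently small $\gamma$, every ladder with $T$ levels has a $(C,\varphi,\gamma)$-selector with $\varphi=O_{C,T}((\Delta/\alpha)\ln(1/\gamma))$.*

The proof, in Appendix A.2, builds a stage with two kinds of outcomes. *Marked* outcomes cost about $\varepsilon_t$ and *unmarked* outcomes cost about $2\varepsilon_t$. When $M_t$ is accurate, the outcome is marked except with probability $o(\gamma)$.

We then use only the top level and the levels followed by a gap of ratio at least $2^{1/T}$. Rounding $\varepsilon^*(D)$ up to such a level costs a factor of at most $2^{(T-1)/T}$. Halting at an earlier level costs about $2\cdot2^{-1/T}\varepsilon^*(D)$ at most, which is the same bound.

## 4 A Matching Lower Bound for Least Squares

Consider records $(X_i,y_i)$ with $\|X_i\|_1\le1$ and $|y_i|\le1$, hypotheses with $\|\theta\|_\infty\le1$, and the empirical risk $\frac1{2n}\sum_i(y_i-\langle\theta,X_i\rangle)^2$. Each record's loss lies in $[0,2]$, so we take $\Delta=4/n$.

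**Theorem 4.1.** *Fix $T\ge2$, $\rho\in(0,1]$ and $0<C<(1+\rho)2^{-1/T}$. There is $c>0$ such that the following holds for all sufficiently small $\gamma$. For some dimension, $n$ and $\alpha$, there is a least-squares ladder with $T$ levels that has no $(C,\gamma^{-c}\Delta/\alpha,\gamma^\rho)$-selector. This remains true if the selector's accuracy goal is relaxed from $\alpha$ to $\gamma^{-c}\alpha$.*

For $\rho=1$ this matches Theorem 3.3 for every $T\ge 2$. For $\rho<1$ it matches Theorem 3.1 as $T\to\infty$. Below, "constant" means independent of $\gamma$, and $o(1)$ refers to $\gamma\to0$.

### 4.1 The Lamplighter Datasets

**Parameters.** Choose a rational $r>2^{1/T}$ with $Cr<1+\rho$ and $r^{T-1}<2$. The normalized privacy levels are $\lambda_t=r^{t-T}\in(1/2,1]$. Note that $\lambda_1<r/2$. Put $a=\lambda_{T-1}^2/(2\lambda_{T-1}-1)\ge1$ and
$$h_t=\frac a{\lambda_t^2},\qquad g_t=2\lambda_th_t-1\quad(t<T),\qquad h_T=g_T=0.$$
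Both sequences are strictly decreasing. For all $t<T$ and $s\le T$,
$$\lambda_th_t\ge1,\qquad g_s\le h_s,\qquad g_{T-1}=h_{T-1},\qquad 1+g_s\le\lambda_t(h_s+h_t).\tag{2}$$
The first relation holds because $a\ge1$. For $s<T$, the second is equivalent to $a\le\lambda_s^2/(2\lambda_s-1)$. This holds, with equality at $s=T-1$, because $\lambda^2/(2\lambda-1)$ decreases on $(1/2,1]$. For $s<T$, the last is the AM–GM inequality $2/\lambda_s\le\lambda_t/\lambda_s^2+1/\lambda_t$. For $s=T$ it repeats the first.

**The tree.** The root has depth 1 and the leaves have depth $T$. A node at depth $s<T$ has $k_s=\lfloor e^{(g_s-g_{s+1})\Lambda}\rfloor$ children. A node $\nu$ at depth $s+1$ has weight $w_\nu=h_s-h_{s+1}$. Thus a node at depth $t$ has at least $2^{-T}e^{g_t\Lambda}$ leaves below it. The path from it to any of these leaves, excluding the node itself, has weight $h_t$.

**The datasets.** A *configuration* $x$ assigns a sign, or lamp, to each leaf. Write $x|_\nu$ for its restriction to the leaves of the subtree at $\nu$. There is one feature $(\nu,\omega)$ for each non-root node $\nu$ and each possible restriction $\omega$. For a configuration $x$ and a node $u$, the lamplighter's position, define
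$$v(x,u)_{\nu,\omega}=\begin{cases}w_\nu&\text{if }\omega=x|_\nu\text{ and }\nu\text{ is not on the path from the root to }u,\\0&\text{otherwise.}\end{cases}$$
The path includes $u$. We abbreviate $v(x,\mathrm{root})$ to $v(x)$, so $\|v(x,u)-v(x)\|_1\le h_1$.

Let $N\ge2\Lambda$ be such that every $Nw_\nu$ is an integer. For each feature $(\nu,\omega)$, the dataset $D(x,u)$ has $Nw_\nu$ records whose feature vector is the corresponding basis vector. Their label is $+1$ if $v(x,u)_{\nu,\omega}>0$ and $-1$ otherwise.

All these datasets have the same size $n$ and minimum empirical risk zero. Two of them differ in $N\|v(x,u)-v(x',u')\|_1$ records. If $\theta_{x'}$ is the sign vector that fits $D(x',\mathrm{root})$ exactly, then
$$R(\theta_{x'},D(x,u))=\frac{2N}n\|v(x')-v(x,u)\|_1.\tag{3}$$

The next lemma says that level $t$ suffices when the lamplighter is at depth at most $t$.

**Lemma 4.2.** *For every $\sigma\in(0,1/10]$ there is a constant $R_0$ such that, for sufficiently small $\gamma$, there is a ladder with levels $\varepsilon_t=(1+7\sigma)\lambda_t\Lambda/N$ and the following property. On every $D(x,u)$ with $u$ at depth at most $t$, the learner $M_t$ has excess risk at most $2NR_0/n$ with probability at least $1-\gamma$.*

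These learners are private on all datasets, including those that encode no lamplighter. They are constructed in Appendix A.3.

### 4.2 Ruling Out an Interval of Losses

Let $\mathcal A$ be any $\mathcal E$-ex-post private algorithm, and write $\bar{\mathcal E}=\mathcal EN/\Lambda$. From a hypothesis $\theta$, read off a configuration $\hat x$ by setting $\hat x_i=+1$ exactly when $\theta_{(i,+1)}>0$.

Fix $J\ge0$. Draw a uniform configuration $x$ and an independent uniform leaf $i$, and run $\mathcal A$ on $D(x,i)$. For an interval $I$, let $\pi(I)$ be the probability that $\bar{\mathcal E}\in I$ and the outcome contains a hypothesis with at most $J$ wrong lamps other than $i$.

**Lemma 4.3.** *If $I\subseteq[0,b]$ and $t<T$, then*
$$\pi(I)\le2^{T+1}(J+1)\,e^{\Lambda(bh_t-g_t)}\max_{x,\ u\text{ at depth }t}\Pr\big[\bar{\mathcal E}(\mathcal A(D(x,u)))\in I\big].$$

*Proof.* Let $O_{x,i}$ be the set of outcomes that have $\bar{\mathcal E}\in I$, get lamp $i$ wrong, and get at most $J$ other lamps wrong. Neither $D(x,i)$ nor the event defining $\pi(I)$ depends on $x_i$. Hence
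$$\Pr[\mathcal A(D(x,i))\in O_{x,i}]=\pi(I)/2.$$
Let $u$ be the ancestor of $i$ at depth $t$. The datasets $D(x,i)$ and $D(x,u)$ differ in $Nh_t$ records, so (1) gives
$$\Pr[\mathcal A(D(x,u))\in O_{x,i}]\ge e^{-\Lambda bh_t}\pi(I)/2.$$
Given $x$, $u$ and the outcome of $\mathcal A(D(x,u))$, the leaf $i$ is uniform among at least $2^{-T}e^{g_t\Lambda}$ leaves. The outcome lies in $O_{x,i}$ for at most $J+1$ of them, and for none unless $\bar{\mathcal E}\in I$. This bounds the left side from above and proves the lemma. ∎

*Proof of Theorem 4.1.* Choose $\sigma\le1/10$ and $C'$ with $(1+7\sigma)C<C'<(1+\rho)/r$. Take the ladder of Lemma 4.2 and set $\alpha=4N\gamma^{-c}/n$, with $c$ fixed below. For small $\gamma$ we have $\gamma^{-c}\ge R_0$, so $\varepsilon^*(D(x,u))\le\varepsilon_t$ when $u$ has depth $t$. The permitted fee is $\gamma^{-c}\Delta/\alpha=1/N$, which contributes only $1/\Lambda$ to $\bar{\mathcal E}$.

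Suppose $\mathcal A$ is a selector with the relaxed accuracy goal. For small $\gamma$ and every $u$ at depth $t$,
$$\Pr\big[\bar{\mathcal E}(\mathcal A(D(x,u)))>C'\lambda_t\big]\le\gamma^\rho.\tag{4}$$
On $D(x,i)$, each wrong lamp other than $i$ adds at least $Nh_{T-1}/(2n)$ to the risk. A hypothesis of excess risk at most $\gamma^{-c}\alpha$ therefore has at most $J=8\gamma^{-2c}/h_{T-1}$ such lamps. Since $\lambda_T=1$, the selector's guarantee gives
$$\pi([0,C'])\ge1-\gamma^\rho.\tag{5}$$

Split $[0,C']$ into $I_0=[0,C'\lambda_1]$ and $I_t=(C'\lambda_t,C'r\lambda_t]$ for $1\le t<T$. Lemma 4.3 at depth $T-1$ gives
$$\pi(I_0)=O\big(J\,e^{-\Lambda h_{T-1}(1-C'\lambda_1)}\big),$$
where $C'\lambda_1<C'r/2<1$.

For $I_t$, Lemma 4.3 at depth $t$ and (4) give $\pi(I_t)=O\big(Je^{\Lambda(C'r\lambda_th_t-g_t-\rho)}\big)$. Using $C'r<2$ and $\lambda_th_t\ge1$,
$$C'r\lambda_th_t-g_t-\rho=(C'r-2)\lambda_th_t+1-\rho\le C'r-1-\rho<0.$$
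Now $J=O(e^{2c\Lambda})$. Choose $c>0$ with $2c<\min\{h_{T-1}(1-C'\lambda_1),\,1+\rho-C'r\}$. Then all $T$ intervals have $\pi(I_t)=o(1)$, contradicting (5). ∎

**Remark 4.4.** These results concern pure privacy and worst-case ladders as $\gamma\to0$. The hard instance has dimension exponential in a power of $1/\gamma$, and we make no efficiency claim for the selectors. We do not determine the exact factor when $T$ is fixed and $\rho<1$.

## References

[1] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. arXiv:1705.10829, 2017.

[2] F. Koufogiannis, S. Han, G. J. Pappas. Gradual release of sensitive data under differential privacy. arXiv:1504.00429, 2015.

[3] J. Whitehouse, A. Ramdas, Z. S. Wu, R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. NeurIPS, 2022.

[4] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

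[5] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.

[6] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[7] Y. Cornulier, Y. Stalder, A. Valette. Proper actions of wreath products and generalizations. Transactions of the AMS, 2012.

[8] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[9] L. D. Brown, M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. Annals of Statistics, 1996.

[10] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

[11] A. Chaturvedi, M. Henzinger, J. Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.

[12] N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

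[13] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[14] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

## A Missing Details and Proofs

### A.1 AllPass

*Proof of Lemma 2.4.* Let $\chi(y)=(1+y)^{-\eta}$. Given $V=v$, the $K_t$ extra runs all succeed with probability $\mathbb E\,e^{-vZ_tf_t}=\chi(vf_t)$. Round $s$ is therefore rejected with probability
$$q_s(v,D)=1-(1-f_s(D))\,\chi(vf_s(D)).$$
The law of the outputs $(t,o)$ is the sub-probability law of the outcomes returned by $S_t(D)$, multiplied by
$$F_t(D)=\mathbb E\Big[\chi(Vf_t(D))\prod_{s<t}q_s(V,D)\Big]\le1.$$
This proves (b).

For (a), we bound the stability of $F_t$. Let $D'$ be a neighbor of $D$, and write $f'_s=f_s(D')$. In the integral defining $F_t(D')$, discard the values below $e^{b_t}B$ and substitute $v'=e^{b_t}v$. This multiplies the measure by $e^{-\kappa b_t}$. Since $v'f'_t\le e^{2b_t}vf_t$, we also have $\chi(v'f'_t)\ge e^{-2\eta b_t}\chi(vf_t)$.

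For $s<t$, put $y=vf_s$. Then $v'f'_s\ge y$, so $q_s(v',D')\ge1-(1-f'_s)\chi(y)$. Using $f_s-f'_s\le b_sf_s$,
$$\frac{q_s(v,D)}{q_s(v',D')}\le1+\frac{b_sf_s\,\chi(y)}{1-\chi(y)}\le1+\frac{b_sf_s}{(1+Bf_s)^\eta-1}\le1+\frac{b_s}{(1+B)^\eta-1}.$$
The last step uses concavity of $f\mapsto(1+Bf)^\eta-1$ on $[0,1]$. Multiplying these bounds proves (a).

For (c), note that $q_t(v,D)\le f_t+\min\{1,vf_t\}$ and $f_t\le(Bf_t)^\kappa$. Finally,
$$\mathbb E\min\{1,Vf_t\}=\int_0^1\Pr[Vf_t>y]\,dy\le\frac{(Bf_t)^\kappa}{1-\kappa}.\qquad∎$$

### A.2 Selection with Full Confidence

*Proof of Theorem 3.3.* Fix $0<\eta\le1/16$ with $(1+14\eta)2^{1-1/T}\le C$. Put $\xi=\gamma^{2/\eta}$ and $\zeta=\xi\gamma^2/T$. The fee will be $\varphi=4\tau$. If $\tau\ge1$, we run $M_T$, whose entire loss is covered by the fee. Otherwise every $\tilde\varepsilon_t$ is at most 2.

**The stage.** Following [6], repeat tested runs of $M_t$ until one returns a hypothesis, but give up with probability $\xi$ after each failure. Let $P=(1-\xi)p_t(D)$ be the probability of continuing after a run, and let $Q=1-P\ge\xi$. Both are $\tilde\varepsilon_t$-stable, being probabilities of events of an $\tilde\varepsilon_t$-DP experiment.

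Let $m_t$ be the sub-probability law of the hypothesis returned by one tested run. The stage returns hypotheses with law $m_t/Q$. It fails with probability $f_t=\xi p_t/Q$, which is $2\tilde\varepsilon_t$-stable.

Define
$$H=H(P)=\big(1+(A_0P)^{1+\eta}\big)^\eta,$$
where the constant $A_0$ is large enough that $H(\eta)\ge1/\eta$. The stage marks its hypothesis independently with probability $Q/(H-P)$. This step uses the exact value of $p_t(D)$, which is determined by the description of $M_t$. The laws of marked and unmarked outcomes are, respectively,
$$m_t\cdot\frac1H\cdot\frac1{1-P/H}\qquad\text{and}\qquad m_t\cdot\frac{1-1/H}{Q}\cdot\frac1{1-P/H}.$$

**Privacy of the stage.** Call $|d\ln F/d\ln P|$ the *slope* of a function $F(P)$. We need four bounds.

- $H$ is increasing and has slope at most $\eta(1+\eta)\le2\eta$.
- $P/H$ is at most $\eta$ and has slope at most 1. So $1-P/H$ has slope at most $2\eta$.
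- $1-1/H$ is an increasing concave function of $(A_0P)^{1+\eta}$ that vanishes at zero, so its slope is at most $1+\eta$. For $P\ge\eta$, its slope is at most $2\eta/(H-1)\le2\eta$.
- For $P\le e^2\eta$, the slope of $Q$ is $P/Q\le16\eta$.

Since $\tilde\varepsilon_t\le2$, the values of $P$ on two neighbors are either both at least $\eta$ or both at most $e^2\eta$. In the first case, the stability of $Q$ shows that $\ln((1-1/H)/Q)$ changes by at most $(1+2\eta)\tilde\varepsilon_t$. In the second, it changes by at most $(1+17\eta)\tilde\varepsilon_t$. Hence marked outcomes have loss at most $(1+4\eta)\tilde\varepsilon_t$, and unmarked outcomes have loss at most $(2+19\eta)\tilde\varepsilon_t$.

**The selector.** Keep index $t$ if $t=T$ or $\varepsilon_{t+1}\ge2^{1/T}\varepsilon_t$. Run AllPass on the kept stages, with $\kappa=\eta$, $b_t=2\tilde\varepsilon_t$ and $(1+B)^\eta=1+T/\eta$. By Lemma 2.4(a), this adds at most $8\eta\tilde\varepsilon_t$ to each loss.

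Let $\varepsilon^*(D)=\varepsilon_j$, and let $t$ be the first kept index with $t\ge j$. Then $\varepsilon_t\le2^{1-1/T}\varepsilon_j$. Every earlier kept index $s$ has $2\varepsilon_s\le2^{1-1/T}\varepsilon_{s+1}\le2^{1-1/T}\varepsilon_j$. So a marked outcome of stage $t$, or any outcome of an earlier stage, has loss at most
$$(1+14\eta)\big(2^{1-1/T}\varepsilon_j+2\tau\big)\le C\varepsilon^*(D)+\varphi.$$

It remains to bound three bad events, using $p_t\le2\gamma$ and Lemma 2.4(b, c).

- The selector continues past stage $t$ with probability at most $2(B\xi)^\eta/(1-\eta)=O(\gamma^2)$, since $f_t\le\xi$.
- It outputs an unmarked outcome of stage $t$ with probability at most $(H-1)/(H-P)=O(\gamma^{1+\eta})$.
- It outputs an inaccurate hypothesis with probability at most $T\zeta/\xi=\gamma^2$.

Their sum is below $\gamma$ for small $\gamma$. ∎

### A.3 The Lamplighter Ladder

Fix $\sigma\in(0,1/10]$. We first count subtrees. Let $\mathcal K$ be a set of nodes that contains the root and is closed under taking ancestors. An *extension* of $\mathcal K$ is the set $U$ of nodes outside $\mathcal K$ on the paths from the root to some set of leaves.

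Its *profile* is $j=(j_1,\dots,j_{T-1})$, where $j_s$ counts the nodes of $U$ at depth $s+1$. Every non-leaf node of $U$ has a child in $U$, so $0=j_0\le j_1\le\dots\le j_{T-1}$. Put $|j|=\sum_sj_s$ and
$$W(j)=\sum_s(j_s-j_{s-1})h_s,\qquad G(j)=\sum_s(j_s-j_{s-1})g_s.$$
Summation by parts shows that $W(j)$ is the total weight of $U$, and that $G(j)=\sum_sj_s(g_s-g_{s+1})$.

**Claim A.1.** *At most $\exp(T|\mathcal K|+|j|+\Lambda G(j))$ extensions have profile $j$.*

*Proof.* Choose $U$ one depth at a time. At depth $s+1$ there are at most $(|\mathcal K|+j_{s-1})k_s$ available nodes. The number of choices there is at most
$$k_s^{j_s}\,\frac{(|\mathcal K|+j_{s-1})^{j_s}}{j_s!}\le k_s^{j_s}\,e^{|\mathcal K|+j_{s-1}}.$$
Multiplying over $s$ gives the claim. ∎

The key estimate is a list-decoding bound around an arbitrary point. Fix $t<T$. For a real vector $z$ indexed by the features, let
$$d_x(z)=\min_{u\text{ at depth}\le t}\|z-v(x,u)\|_1,\qquad\mu_0=\frac{\lambda_t}{1-\sigma}+\sigma.$$

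**Lemma A.2.** *If $x_0$ minimizes $d_x(z)$, then*
$$\sum_{x\ne x_0}e^{\Lambda(1-\mu_0d_x(z))}=o(1),$$
*uniformly in $z$.*

*Proof.* Write $d_x=d_x(z)$. If $x\ne x_0$, the two configurations differ at the nodes of depths $t+1,\dots,T$ on the path to some leaf. No lamplighter at depth at most $t$ erases these nodes. Hence $d_x+d_{x_0}\ge2h_t$, and so
$$d_x\ge\max\{h_t,\,d_{x_0}\}.\tag{6}$$

Let $z_\nu$ be the block of $z$ belonging to node $\nu$. Let $c_\nu(\omega)$ be the $\ell_1$ distance from $z_\nu$ to $w_\nu$ times the basis vector of $\omega$, and let $c_\nu(\emptyset)=\|z_\nu\|_1$. Node $\nu$ contributes $c_\nu(\emptyset)$ to $\|z-v(x,u)\|_1$ if it is on the path to $u$, and $c_\nu(x|_\nu)$ otherwise. For $\omega\ne\omega'$, the triangle inequality gives
$$c_\nu(\omega)+c_\nu(\omega')\ge2w_\nu,\qquad c_\nu(\omega)+c_\nu(\emptyset)\ge w_\nu.\tag{7}$$

*Step 1: encoding configurations.* Let $\mathcal K$ consist of the root, the nodes with $c_\nu(x_0|_\nu)>\sigma w_\nu$, and their ancestors. Since $\sum_\nu c_\nu(x_0|_\nu)\le d_{x_0}+h_1$, we have $|\mathcal K|=O(1+d_{x_0})$.

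For $x\ne x_0$, define
$$Y=\{\nu:\ x|_\nu\ne x_0|_\nu\text{ and }c_\nu(x|_\nu)<w_\nu\}.$$
By (7), $Y\subseteq\mathcal K$, and each node has at most one $\omega$ with $c_\nu(\omega)<w_\nu$. So $Y$ determines $x$ below every node of $Y$.

Let $S$ be the set of leaves outside $\mathcal K$, with no ancestor in $Y$, on which $x$ differs from $x_0$. Let $U$ be the extension generated by $S$. Then $x$ is determined by $Y$, by $U$, and by its values on the leaves in $\mathcal K$. By Claim A.1, the number of configurations whose $U$ has profile $j$ is at most
$$\exp\big((T+2)|\mathcal K|+|j|+\Lambda G(j)\big).\tag{8}$$

*Step 2: bounding the distance.* Let $s_0$ be the first index with $j_{s_0}>0$, or $s_0=T$ if $U$ is empty. We claim that
$$d_x\ge(1-\sigma)\big(2W(j)+h_t-h_{s_0}\big).\tag{9}$$
For empty $U$ this follows from (6). Otherwise fix $u$ at depth at most $t$. By (7) and the definition of $\mathcal K$, a node of $U$ contributes at least $(1-\sigma)w_\nu$ if it is on the path to $u$, and at least $2(1-\sigma)w_\nu$ if it is not. There are two cases.

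- If $s_0\le t$, the path to $u$ meets $U$ only at depths $s_0+1,\dots,t$. The shared nodes weigh at most $h_{s_0}-h_t$, which gives (9).
- If $s_0>t$, the path misses $U$. Take a leaf of $S$ and its ancestors at depths $t+1,\dots,s_0$. These lie outside $U$, outside $Y$ and off the path, and $x$ differs from $x_0$ at each of them. Each therefore contributes at least its weight. They add $h_t-h_{s_0}$ in total, which again gives (9).

*Step 3: summing.* We have
$$1+G(j)\le\lambda_t\big(2W(j)+h_t-h_{s_0}\big).\tag{10}$$
For empty $U$ this is $1\le\lambda_th_t$. Otherwise, view $G(j)$ as a sum with $j_s-j_{s-1}$ copies of $g_s$. By (2), one copy of $g_{s_0}$ satisfies $1+g_{s_0}\le\lambda_t(h_{s_0}+h_t)$, and every other term satisfies $g_s\le h_s\le2\lambda_th_s$. Adding these gives (10).

By (9) and (10),
$$e^{\Lambda(1-\mu_0d_x)}\le e^{-\Lambda G(j)-\sigma\Lambda d_x}.$$
Since $h_{s_0}\le W(j)$, (9) also gives $d_x\ge(1-\sigma)W(j)$. Together with (6) and the bound on $|\mathcal K|$, this shows that $d_x\ge c_1(|\mathcal K|+|j|)$ for a constant $c_1>0$ independent of $z$. By (8), the sum in the lemma is at most
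$$\sum_j\exp\big(-(c_1\sigma\Lambda-T-2)(|\mathcal K|+|j|)\big).$$
This is $o(1)$ uniformly in $z$, because $|\mathcal K|\ge1$ and $j$ has only $T-1$ coordinates. ∎

*Proof of Lemma 4.2.* For an arbitrary dataset $D=(X,y)$, define
$$z(D)_{\nu,\omega}=\frac{w_\nu}2+\frac{(X^{\mathsf T}y)_{\nu,\omega}}{2N}.$$
This statistic has $\ell_1$ sensitivity at most $1/N$, and $z(D(x,u))=v(x,u)$. By (3), it suffices for each learner to output, with probability $1-\gamma$, some $\theta_{x'}$ with $\|v(x')-v(x,u)\|_1$ bounded by a constant.

**Levels $t<T$.** Let $\mu=\mu_0+\sigma$ and $\Phi(b)=\Pr[\mathrm{Lap}(1)>b]$. Both $\ln\Phi$ and $\ln(1-\Phi)$ are 1-Lipschitz, and $\Phi(b)\le e^{-b}$. Define the weights
$$\psi_x=\Phi\big(\Lambda(\mu\,d_x(z(D))-1)\big),\qquad\psi_\perp=1-\max_x\psi_x.$$
The learner $M_t$ outputs $\theta_x$ with probability proportional to $\psi_x$, and the zero vector with probability proportional to $\psi_\perp$.

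Each weight is $(\mu\Lambda/N)$-stable. The weights sum to $1+\Psi$, where $\Psi=\min_{x'}\sum_{x\ne x'}\psi_x$ is also $(\mu\Lambda/N)$-stable. Lemma A.2 gives $\Psi\le\sigma$ on every dataset for small $\gamma$, so $1+\Psi$ is $(\sigma\mu\Lambda/N)$-stable. Thus $M_t$ is $((1+\sigma)\mu\Lambda/N)$-DP. Since $\lambda_t>1/2$ and $\sigma\le1/10$,
$$(1+\sigma)\mu\le(1+\sigma)\Big(\frac1{1-\sigma}+4\sigma\Big)\lambda_t\le(1+7\sigma)\lambda_t.$$

On $D(x,u)$ with $u$ at depth at most $t$, we have $d_x=0$ and $\psi_\perp=\gamma/2$. By Lemma A.2, the configurations with $d_{x'}>1/\sigma$ have total weight at most $e^{-\Lambda}\cdot o(1)\le\gamma/2$. Every other $x'$ satisfies $\|v(x')-v(x,u)\|_1\le1/\sigma+h_1$, as required.

**Level $T$.** Let $M_T$ be the exponential mechanism [14] that outputs $\theta_{x'}$ with probability proportional to
$$\exp\big(-(1+2\sigma)\Lambda\|z(D)-v(x')\|_1/2\big).$$
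It is $((1+2\sigma)\Lambda/N)$-DP, and hence $\varepsilon_T$-DP.

First run it on $D(x,\mathrm{root})$. For $x'\ne x$, the non-root nodes at which $x'$ differs from $x$ form a nonempty extension of $\{\mathrm{root}\}$. This extension determines $x'$, and $\|v(x')-v(x)\|_1=2W(j)$ for its profile $j$. By Claim A.1 and $G(j)\le W(j)$,
$$\sum_{x'\ne x}e^{-(1+\sigma)\Lambda W(j)}\le\sum_{j\ne0}e^{T+|j|-\sigma\Lambda W(j)}=o(1).$$
The normalizing constant is at least 1. So for small $\gamma$ and any $b>0$, the output has $\|v(x')-v(x)\|_1>2b$ with probability at most $e^{-\sigma\Lambda b}$.

Every $D(x,u)$ is within $Nh_1$ records of $D(x,\mathrm{root})$. By (1), this probability grows by a factor of at most $e^{2\Lambda h_1}$ on $D(x,u)$. Taking $b=(1+2h_1)/\sigma$ makes it at most $\gamma$. Outside this event, $\|v(x')-v(x,u)\|_1\le2b+h_1$. The lemma follows with $R_0=2b+h_1$. ∎
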